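# A short proof of the eighth-order convergence of a family of multiple-root finders

Claude

*Autonomous unpublished manuscript*

**Abstract** Behl, Cordero, Motsa and Torregrosa introduced a three-step family, with two weight functions, for zeros of known multiplicity of an analytic function. They established its local eighth-order convergence by expansions obtained with computer algebra. We give a short, self-contained proof of their theorem, with the same hypotheses and the same determination of the $m$th roots. The proof evaluates one first-order Taylor formula, for the inverse of $f^{1/m}$, at three points, and it computes no Taylor coefficient of $f$. The same formulas give a one-line expression for the asymptotic error constant, which reproduces six published numerical values.

**Keywords** Nonlinear equations, multiple roots, order of convergence, weight functions, inverse interpolation.

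## 1 Introduction

Multipoint iterations for $f(x)=0$ are usually measured against the order $2^{k-1}$ that Kung and Traub [1] attained with $k$ evaluations per step. For a zero of known multiplicity $m$, the basic example is the second-order method

$$x_{n+1}=x_n-m\frac{f(x_n)}{f'(x_n)}. \tag{1}$$

Behl, Cordero, Motsa and Torregrosa [2] added two weighted substeps to (1) and reached order eight with four evaluations. Their proof expands each intermediate quantity in powers of the error with *Mathematica*, and then cancels the coefficients one at a time. Most of these coefficients are not printed.

Petković and Petković [3] later explained the origin of this family by a device that they trace to Schröder [4]: apply a method for simple zeros to $F=f^{1/m}$. The relevant method is that of Džunić, Petković and Petković [5],

$$y_n=x_n-\frac{F(x_n)}{F'(x_n)},\qquad z_n=y_n-q(u_n)\frac{F(y_n)}{F'(x_n)},\qquad x_{n+1}=z_n-g(u_n,t_n)\frac{F(z_n)}{F'(x_n)}, \tag{2}$$

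where $u_n=F(y_n)/F(x_n)$ and $t_n=F(z_n)/F(y_n)$. It has order eight if

$$\begin{aligned} q&=1+2u+\beta u^2+\gamma u^3+\cdots,\\ g&=1+2u+t+(\beta+1)u^2+4ut+(2\beta+\gamma-4)u^3+\cdots, \end{aligned}\tag{3}$$

all other coefficients being free (see [3, Theorem 1]). For simple zeros, necessary and sufficient conditions on the weights of such iterations were given by Zhanlav, Ulziibayar and Chuluunbaatar [6]. We cite [5, 6] only for their statements, and we do not use them.

Quoting a theorem on simple zeros would only move the difficulty, which is to see why (3) gives order eight. The convergence analysis in [3] again relies on a *Mathematica* program. Even for simple zeros and the fixed weight $q=(1-u)^{-2}$, the proof in [7] starts from the Taylor polynomial of degree eight and carries it through all three substeps.

Our aim is to remove these expansions. Besides the passage to $f^{1/m}$, we borrow the idea of inverse interpolation from Kung and Traub [1]. Neta [8] also used it to build a third substep, and a recent account is in [9, Appendix A]. In those works the interpolant defines the method. Here it serves to analyze a method with general weights. This leads to the identity (14), which reduces the theorem to a cancellation between the weights alone.

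Section 2 contains the scheme, the theorem and its proof, followed by the error constant and three special cases. In Section 3 the constant is compared with the computations reported in [2]. Section 4 concludes.

## 2 Convergence of the family

The family of [2] is

$$\begin{aligned} y_n&=x_n-m\frac{f(x_n)}{f'(x_n)},\\ z_n&=y_n-\frac{f(x_n)}{f'(x_n)}\,u_nQ(h_n),\\ x_{n+1}&=z_n-\frac{f(x_n)}{f'(x_n)}\,u_nt_nG(h_n,t_n), \end{aligned}\tag{4}$$

where $u_n=\big(f(y_n)/f(x_n)\big)^{1/m}$, $t_n=\big(f(z_n)/f(y_n)\big)^{1/m}$ and $h_n=u_n/(a_1+a_2u_n)$. The functions $Q$ and $G$ are analytic near $0$ and $(0,0)$, and $a_1\ne0$ and $a_2$ are complex numbers. If $x_n$ or $y_n$ is the zero itself, the iteration stops there.

Near a zero $\xi$ of multiplicity $m$, write $f(x)=(x-\xi)^m\psi(x)$ with $\psi(\xi)\ne0$. Let $F(x)=(x-\xi)\big(\psi(x)/\psi(\xi)\big)^{1/m}$ be the analytic function with $F'(\xi)=1$. Then $f=\psi(\xi)F^m$, and so $mf/f'=F/F'$. The radicals in (4) mean

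$$u_n=\frac{F(y_n)}{F(x_n)},\qquad t_n=\frac{F(z_n)}{F(y_n)}. \tag{5}$$

These are the determinations expanded in [2, (10) and (17)]; see also Remark 1.

**Theorem 1** (Behl et al. [2]) *Let $\xi$ be a zero of multiplicity $m\ge1$ of an analytic function $f$. Write $G_{ij}=\frac{\partial^{i+j}G}{\partial h^i\partial t^j}(0,0)$, and suppose that*

$$\begin{gathered} Q(0)=G_{00}=G_{01}=m,\qquad Q'(0)=G_{10}=2a_1m,\qquad G_{11}=4a_1m,\\ G_{20}=Q''(0)+2a_1^2m,\qquad G_{30}=Q'''(0)+6a_1Q''(0)-24ma_1^3-12ma_1^2a_2. \end{gathered}\tag{6}$$

*Then, for $x_0$ close enough to $\xi$, the iteration (4), (5) is well defined, converges to $\xi$, and satisfies $x_{n+1}-\xi=O\big((x_n-\xi)^8\big)$.*

*Proof* We drop the index $n$ and put

$$e=x-\xi,\qquad w=F(x),\qquad d=\frac{F(x)}{F'(x)},\qquad q=\frac{Q(h)}m,\qquad g=\frac{G(h,t)}m.$$

Both $w$ and $d$ equal $e+O(e^2)$ as $e\to0$. We may assume that $x,y\neq\xi$. The scheme reads

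$$y=x-d,\qquad z=y-duq,\qquad x_{n+1}=y-du(q+tg). \tag{7}$$

Let $\varphi$ be the local inverse of $F$, so that $\varphi(w)=x$ and $w\varphi'(w)=d$. For $|s|\le1$, Taylor's formula at $w$ gives

$$\varphi(sw)=y+ds-(1-s)^2R(s),\qquad R(s)=-w^2\int_0^1(1-\theta)\,\varphi''\big(w+\theta(s-1)w\big)\,\mathrm d\theta. \tag{8}$$

Each differentiation in $s$ brings out a factor $w$. Hence, uniformly for $|s|\le1$,

$$R=O(e^2),\qquad R'=O(e^3),\qquad R''=O(e^4). \tag{9}$$

We evaluate (8) at $s=0$, $u$ and $ut$, where $\varphi(sw)$ equals $\xi$, $y$ and $z$, respectively.

At $s=0$ we get $y-\xi=R(0)=O(e^2)$, so $u=F(y)/w=O(e)$. At $s=u$ we get

$$R(u)=dup,\qquad\text{where } p=(1-u)^{-2}=1+2u+3u^2+4u^3+\cdots. \tag{10}$$

The conditions on $Q(0)$ and $Q'(0)$ give $q=1+2u+O(u^2)=p+O(u^2)$. Therefore

$$z-\xi=R(0)-duq=\big(R(0)-R(u)\big)+du(p-q)=O(e^3u), \tag{11}$$

and $t=F(z)/(uw)=O(e^2)$. In particular, the whole step is well defined for small $e$. At $s=ut$ we get

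$$R(ut)=\frac{du(q+t)}{(1-ut)^2}=du(q+t)(1+2ut)+O(e^8). \tag{12}$$

By (9), $R(s)=R(0)+R'(0)s+O(e^4s^2)$. The linear terms cancel in $R(ut)-tR(u)$, and $e^4u^2t=O(e^8)$, so

$$(1-t)R(0)=R(ut)-tR(u)+O(e^8). \tag{13}$$

By (7), $x_{n+1}-\xi=R(0)-du(q+tg)$. Multiplying by $1-t$ and inserting (13), (12) and (10), we obtain

$$(1-t)(x_{n+1}-\xi)=dut\,B+O(e^8),\qquad B=(1+2uq-p)+t(2u+g)-(g-q). \tag{14}$$

Since $dut=O(e^4)$, it remains to check that $B=O(e^4)$.

Put $\alpha=a_2/a_1$, $c=Q''(0)/(2ma_1^2)$ and $v=a_1h=u-\alpha u^2+O(u^3)$. As $v=O(e)$ and $t=O(e^2)$, conditions (6) give

$$q=1+2v+cv^2+O(e^3),\qquad g-q=v^2+(2c-4-2\alpha)v^3+t+4vt+O(e^4).$$

In terms of $u$ and $\beta=c-2\alpha$, these become

$$q=1+2u+\beta u^2+O(e^3),\qquad g-q=u^2+(2\beta-4)u^3+t+4ut+O(e^4). \tag{15}$$

The first two terms of $B$ are therefore

$$1+2uq-p=u^2+(2\beta-4)u^3+O(e^4),\qquad t(2u+g)=t+4ut+O(e^4).$$

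By (15), their sum is $g-q+O(e^4)$, so $B=O(e^4)$.

Thus $|x_{n+1}-\xi|\le K|e|^8\le|e|/2$ for some constant $K$ and all small $e$. The theorem follows by induction on $n$. $\square$

**Remark 1** The convention (5) cannot be dropped. Take $f(x)=x^2(1+x)^2$, $\xi=0$ and the method OM2 of Section 2.1, but use positive square roots. For small $e<0$ we have $y\sim e^2$, $u\sim-e$, $z\sim2e^2$ and $t\to2$, so that $x_{n+1}\sim8e^2$. Ralević and Ćebić [10] studied losses of order in related fourth-order methods.

The error constant, which corresponds to [2, (25)], is found by keeping the leading parts of the terms discarded above. Write

$$\varphi(w)=\xi+w+b_2w^2+b_3w^3+b_4w^4+\cdots,\qquad q=\sum_i q_iu^i,\qquad g=\sum_{i,j} g_{ij}u^it^j.$$

**Corollary 1** *Under the hypotheses of Theorem 1, let $U=-b_2$ and $T=b_3+(3-q_2)b_2^2$. Then $x_{n+1}-\xi=Ce^8+O(e^9)$, where*

$$C=UT\Big[(q_4+2q_3-5-g_{40})U^4+(q_2+4-g_{21})U^2T+(1-g_{02})T^2-b_4U\Big]. \tag{16}$$

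*For each $m$ and each choice of weights satisfying (6), there is an $f$ for which the order is exactly eight.*

*Proof* The integral in (8) gives $R^{(j)}(s)/j!=-b_{j+2}e^{j+2}+O(e^{j+3})$ for $j=0,1,2$. Hence $u=Ue+O(e^2)$ and, by (11), $t=Te^2+O(e^3)$. Up to $O(e^9)$, the remainders in (12) and (13) are $3du^3t^2$ and $-b_4e^4u^2t$. Since $g_{20}=q_2+1$ and $g_{01}=1$, the definition of $B$ gives

$$B=(q_4+2q_3-5-g_{40})u^4+(q_2+1-g_{21})u^2t+(1-g_{02})t^2+O(e^5).$$

Adding the two remainders to $dutB$ yields (16).

The numbers $b_2,b_3,b_4$ can be prescribed freely, by taking a polynomial $\varphi$ and $f=(\varphi^{-1})^m$. Choose $b_2,b_3$ so that $UT\ne0$, and then $b_4$ so that $C\neq0$. $\square$

### 2.1 Special cases of the family

The three methods tested in [2] all have $a_1=1$. Their error constants follow from (16).

1. OM1 has $a_2=-2$, $q=1+2h$ and $g=1+2h+h^2+t+4ht+t^2$. Then $T=b_3-b_2^2$ and
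$$C=UT\,(-U^4-b_4U).$$

2. OM2 has $a_2=1$, $q=1+2h+3h^2$ and $g=1+2h+4h^2+t+4ht$. Then $T=b_3+2b_2^2$ and
$$C=UT\,(-16U^4+9U^2T+T^2-b_4U).$$

3. OM3 has the same $a_2$, $q$ and $T$ as OM2, with $g=(1+2h+4h^2+2t+6ht)/(1+t)$. Then
$$C=UT\,(-16U^4+13U^2T+2T^2-b_4U).$$

## 3 Numerical checks

The tables of [2] list estimates $\eta$ of the error constant, obtained by running the methods in high precision. They provide an independent check of (16).

**Example 1** The Van der Waals example of [2] is $f(x)=(x-1.75)^2(x-1.72)$, with $\xi=1.75$ and $m=2$. Here $F=e\sqrt{1+\lambda e}$ with $\lambda=100/3$. Inverting this series gives $(b_2,b_3,b_4)=(-\lambda/2,\ 5\lambda^2/8,\ -\lambda^3)$.

**Example 2** For $f(x)=((x-1)^3-1)^{50}$, with $\xi=2$ and $m=50$, we have $\varphi(w)=1+(1+3w)^{1/3}$. Hence $(b_2,b_3,b_4)=(-1,\ 5/3,\ -10/3)$.

Table 1: Exact constants and the estimates in [2, Tables 1 and 3]

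| Example | Method | $C$ from (16) | $\eta$ from [2] |
|---|---|---|---|
| 1 | OM1 | $21\lambda^7/256$ | $3.750857339\times10^{9}$ |
| 1 | OM2 | $1899\lambda^7/1024$ | $8.479616770\times10^{10}$ |
| 1 | OM3 | $819\lambda^7/256$ | $1.462834362\times10^{11}$ |
| 2 | OM1 | $14/9$ | $1.555555556$ |
| 2 | OM2 | $3344/27$ | $123.8518519$ |
| 2 | OM3 | $6127/27$ | $226.9259259$ |

The exact and estimated values agree in all six cases.

## 4 Conclusions

The order of the family (4), (5) comes from the fact that the remainder $R$ in (8) is almost linear. Its values at $u$ and $ut$ are known from the iteration, and they determine $R(0)=y-\xi$ up to $O(e^8)$. Conditions (6) make the last substep reproduce this value to the same accuracy. The multiplicity enters only through $F$, and the proof of Theorem 1 uses no derivative of $F^{-1}$ beyond the fourth.
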